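\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\N}{\mathbb N}
\newcommand{\Nzero}{\mathbb N_0}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}

\title{Revealed Priorities: Characterizing and Identifying\\ Rested Bandits with Replicable Arms from Choices Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst sees which project a decision maker works on at each date, but sees no states, beliefs, or rewards. When is this behavior optimal in a rested multi-armed bandit with independent arms? We give a complete answer when projects come in finitely many kinds, a menu may hold any number of each kind, and ties are broken by independent lotteries. Two families of inequalities, one linear and one quadratic, are necessary and sufficient. When they hold, behavior identifies the joint law of each project's whole sequence of prevailing shadow prices, on a common ordinal scale. It does not identify the discount factor. Bayesian bandits with i.i.d.\ rewards and private priors approximate all behavior that satisfies the axioms, whereas restless bandits also approximate all behavior that violates them. It is undecidable whether a finite system of polynomial restrictions on choice probabilities is compatible with a rested bandit.
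\end{abstract}

\newpage

\section{Introduction}

A lawyer keeps a time sheet. It shows that she spent Monday and Tuesday on a contract dispute, turned to an estate on Wednesday, and went back to the dispute on Friday. A third file was never opened. The sheet does not show what she found in the documents on Tuesday, what she expected from the estate, or why the third file could wait. A prescription history, an employment record, and a laboratory's booking log have the same form. Each says where time went and leaves out the reasons.

Economists often supply the reasons with a bandit model. Each file has a state that changes only when the file is worked on, different files are independent, and time is allocated to maximize expected discounted reward. None of these ingredients appears on the time sheet. We therefore need to know which time sheets the model rules out, and what the remaining ones reveal. For consumer demand, revealed preference theory answers the corresponding questions.

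\citet{CU} propose that bandits be given the same treatment. They call a project a \emph{strand}, regard the bandit as a demand problem for calendar time, and interpret the index as the shadow price of that time. They ask which refutable restrictions on behavior make a dynamic choice problem a bandit. Their axioms concern preferences over fully described contingent schedules for a single strand, and they note that their bandit representation goes in only one direction. This paper takes up their question at the level of demand itself. The only primitive is the distribution of the calendar in each menu of strands. We assume that strands come in finitely many observable kinds and that a menu can hold any number of each kind. Two strands of the same kind look alike to the analyst, although the decision maker may know things that distinguish them.

Our first axiom, \emph{postponement}, concerns the arrival of new strands. New work may delay old work, possibly forever, but it should not reorder it. For a fixed finite set of strands, the resulting linear inequalities hold exactly when all steps of all strands are ranked by one random priority order. This result needs no replication, and it allows arbitrary correlation across strands.

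Our second axiom, \emph{crowding}, concerns where new strands arrive. Suppose that two batches of new work must be given to two unrelated decision makers, each of whom is trying to reach some step in her existing work. Both are more likely to get there with little delay if the batches go to the same person than if each receives one. This is a quadratic inequality in observable probabilities.

The main theorem states that the two axioms hold if and only if behavior is generated by a rested bandit with independent arms, with ties broken by independent lotteries. It also states that the representation is unique in the relevant sense. The prevailing price of a step is the lowest index its strand has had so far. Calendars identify the joint law of the entire sequence of these prices, once all prices are put on a common percentile scale. Two bandits are observationally equivalent exactly when these laws agree.

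The obstacle to both conclusions is that a bandit may settle on one strand forever. The calendar then hides everything that the other strands would have done. Strands that would serve as benchmarks for one another are lost, and which ones are lost depends on the prices we are trying to measure. Because of this censoring, the usual passage from exchangeability to independence fails: the axioms can hold for a nondegenerate mixture of bandits. We show that any such mixture is equivalent to a single bandit, which we build by cutting its components into thin price bands and splicing the bands together. For uniqueness, we show that the loss of benchmarks can be undone by a monotone comparison argument.

Four further results locate the source of the restrictions. Bayesian learning adds no restriction that survives small perturbations of behavior: bandits with i.i.d.\ rewards and private priors are dense among all bandits. Optimal behavior under max--min preferences can violate postponement. If unattended strands may evolve, any behavior can be approximated. Finally, the axioms cannot be replaced by a finite list of polynomial inequalities, even for two kinds of strands and menus of bounded size, and the associated decision problem is undecidable when the number of kinds is allowed to vary.

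After a review of related work, Section~\ref{sec:model} describes the data and the model. Sections~\ref{sec:post} and~\ref{sec:crowd} introduce the two axioms and determine what each contributes. Section~\ref{sec:main} gives the main theorem, Section~\ref{sec:ext} gives the four further results, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\subsection{Literature}

Our question and vocabulary come from \citet{CU}, but none of our proofs uses their results. Index optimality is due to \citet{GJ}; \citet{Mandelbaum} and \citet{EK} treat general information. The fact that an index policy is governed by the running minima of the indices belongs to this literature, and it underlies the prevailing charges of \citet{Weber}. One consequence, that a subset of arms replays its own smaller problem on a slower clock, has recently been used by \citet{GK} to bound the performance of local algorithms. In Pandora's problem, the same structure makes the final purchase a static discrete choice \citep{KWW,CDK}. These results go from the model to behavior. We provide the converse and the identification theorem. Structural applications such as \citet{Miller} and \citet{CS} work within parametric families and so address a different problem.

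The postponement inequalities extend those of \citet{BM}, whose sufficiency for static random utility is due to \citet{Falmagne}. Our proof adapts the flow argument of \citet{Fiorini} to infinite calendars. \citet{FIS} and \citet{CMT} characterize dynamic or joint random utility. There, utilities are indexed by dates or agents, whereas here each alternative has a clock that moves only when it is chosen. Independent utilities in the static model are studied by \citet{Joe}, who derives necessary inequalities, by \citet{Suck}, and recently by \citet{Turvey}. Our crowding axiom is a conditional form of Chebyshev's covariance inequality. Duplicates are used as a richness condition in stochastic choice by \citet{GNP}.

We also borrow three tools. The passage from replication to mixtures is the sampling argument of \citet{DF}; see \citet{CE} for a related representation of fully observed random words. The learning result uses the secret-sharing scheme of \citet{Shamir}. The undecidability result follows the strategy of \citet{HN}, who encode integers in inequalities between graph densities.

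\section{A Model of Observed Calendars}\label{sec:model}

Let $K$ be a finite nonempty set of kinds and $I=K\times\N$ the set of strands. A \emph{menu} is a finite nonempty set $A\subset I$. A \emph{calendar} on $A$ is an infinite sequence of members of $A$, listing the strand advanced at each date. Write $A^*$ for the finite words over $A$, $()$ for the empty word, and $[w]$ for the calendars beginning with $w$. For a word or calendar $c$, let $c|_A$ be the sequence left after erasing all letters outside $A$.

\begin{definition}[Calendar rule]
A calendar rule $P$ assigns to each menu $A$ a probability distribution $P_A$ over calendars on $A$, and is invariant under relabelings of strands that preserve kinds.
\end{definition}

Invariance expresses the fact that the analyst observes nothing about a strand except its kind. We say that rules converge if every probability $P_A[w]$ converges.

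A \emph{step} is a pair $(i,t)\in I\times\Nzero$, the advance of strand $i$ at local time $t$. If a nonempty word $w$ ends in $i$ and contains that letter $t+1$ times, its last step is $e(w):=(i,t)$.

\subsection{Bandits and prices}

A \emph{rested bandit} consists of a discount factor $\beta\in(0,1)$ and, for each kind, a filtration $(\G_t)_{t\ge0}$ and a bounded adapted process $(r_t)_{t\ge0}$. Here $\G_t$ is what is known about a strand after it has been advanced $t$ times, and $r_t$ is the expected reward from advancing it again. Each strand carries an independent copy of the objects for its kind. The initial information $\G_0$ need not be trivial. The Gittins index is
\begin{equation}\label{eq:gittins}
\Lambda(t)=\operatorname*{ess\,sup}_{\tau>t}
\frac{\E\bigl[\sum_{s=t}^{\tau-1}\beta^s r_s\mid\G_t\bigr]}{\E\bigl[\sum_{s=t}^{\tau-1}\beta^s\mid\G_t\bigr]},
\end{equation}
where $\tau$ ranges over possibly infinite stopping times. Always advancing a strand of highest current index maximizes expected discounted reward \citep{GJ,Mandelbaum,EK}.

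Some discipline on ties is needed, since constant rewards make every calendar optimal. We give each strand an independent uniform label $U_i\in[0,1]$ and let the higher label win. The bandit \emph{generates} the resulting calendar rule. More generally, a \emph{local index rule} proceeds in the same way with arbitrary real processes $(\Lambda_i(t))_{t\ge0}$ that are independent across strands and have laws depending only on kind.

Calendars cannot reveal the units in which indices are measured, so we normalize them. Put $a_t:=2^{-t-1}/|K|$, so that $\sum_{k\in K}\sum_{t\ge0}a_t=1$.

\begin{definition}[Price system]
A price system $\mu=(\mu_k)_{k\in K}$ gives, for each kind, the law of a sequence $1\ge\xi(0)\ge\xi(1)\ge\cdots\ge0$, subject to
\begin{equation}\label{eq:norm}
\sum_{k,t}a_t\,\mu_k\{\xi(t)\le\lambda\}=\lambda\qquad\text{for all }\lambda\in[0,1].
\end{equation}
The set of price systems, with the topology of weak convergence, is $\M$.
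\end{definition}

By \eqref{eq:norm}, $\xi(t)$ has a density bounded by $1/a_t$. If prices are drawn independently across strands, steps of different strands therefore almost surely have different prices. Let $P^\mu$ be the rule that always advances the strand whose next step has the highest price.

Given a local index rule, set $Z_i(t):=(\min_{s\le t}\Lambda_i(s),U_i)$ and order such pairs lexicographically. Writing $Z_k$ for this process for a strand of kind $k$, define the \emph{prevailing prices}
\begin{equation}\label{eq:prices}
\xi_i(t):=\Phi(Z_i(t)),\qquad \Phi(z):=\sum_{k,t}a_t\Pr\{Z_k(t)\le z\}.
\end{equation}
When the running minima have no atoms, the labels play no role and $\xi_i(t)$ is simply the percentile of the running minimum. The following lemma restates the classical prevailing-charge observation in our notation.

\begin{lemma}[Prevailing prices]\label{lem:prices}
For every local index rule, the laws of the sequences \eqref{eq:prices} form a price system $\mu$, and the rule generates $P^\mu$. Conversely, for every $\mu\in\M$ and $\beta\in(0,1)$, the rule $P^\mu$ is generated by a rested bandit with discount factor $\beta$ whose optimal calendar is almost surely unique in every menu.
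\end{lemma}

\section{Postponement and Random Priorities}\label{sec:post}

Take a menu $A$, a nonempty word $w\in A^*$, and a finite set $B$ of other strands. Let
\[
R(w,A,B):=P_{A\cup B}\{c: c|_A\text{ begins with }w\}.
\]
This is the probability that work on $A$ eventually follows $w$ when it must compete with $B$. In particular, $R(w,A,\varnothing)=P_A[w]$.

A \emph{situation} is a triple $h=(w,A,C)$, where $w\in A^*$ is nonempty and $C$ is a finite, possibly empty, set of strands disjoint from $A$. Define
\begin{equation}\label{eq:Q}
Q(h):=\sum_{B\subseteq C}(-1)^{|B|}R(w,A,B).
\end{equation}

\begin{assumption}[P: postponement]
$Q(h)\ge0$ for every situation $h$.
\end{assumption}

When $C=\{j\}$, the axiom says that adding $j$ cannot make any pattern of work on $A$ more likely. The probability may fall, because $j$ may take over the calendar before the pattern is completed. When $C=\{j,j'\}$, the axiom says that the fall caused by $j$ is no larger if $j'$ is already present. Larger sets give the higher-order versions of this comparison.

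A \emph{priority} on a finite set $N$ of strands is a linear order of the steps $N\times\Nzero$ in which $(i,t)$ always precedes $(i,t+1)$. In a menu $A\subseteq N$, it generates the calendar $c_A$ that always advances the strand whose next step comes first.

\begin{theorem}[Random priority representation]\label{thm:priority}
Let $N$ be a finite set of strands, and let $P_A$ be a distribution over calendars for each menu $A\subseteq N$. No invariance is required. Then P holds for all situations within $N$ if and only if there is a random priority on $N$ under which $c_A$ has law $P_A$ for every $A\subseteq N$.
\end{theorem}

To interpret $Q$, say that strand $j$ \emph{blocks} a step if every step of $j$ precedes it. For $h=(w,A,C)$, let
\[
E_h:=\{c_A\in[w],\text{ and every }j\in C\text{ blocks }e(w)\}.
\]
Work on $A$ follows $w$ in the menu $A\cup B$ exactly when $c_A\in[w]$ and no member of $B$ blocks $e(w)$. Inclusion--exclusion therefore gives
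\begin{equation}\label{eq:QE}
Q(h)=\Pr(E_h).
\end{equation}
Thus comparisons across menus reveal the probability of events that no single calendar displays.

With replication, a random priority can be resolved into a common shock and independent prices.

\begin{corollary}[Mixtures of bandits]\label{cor:mix}
A calendar rule satisfies P if and only if $P=\int P^\mu\,\Pi(d\mu)$ for some probability measure $\Pi$ on $\M$.
\end{corollary}

Postponement therefore characterizes a population of decision makers who may face different bandits. A further restriction is needed if one bandit is to account for the data.

\section{Crowding and Common Demand}\label{sec:crowd}

An \emph{allowance} $T$ on a menu $D$ is a finite nonempty set of words over $D$ that is closed under taking prefixes. It is a stopped tree describing how much work on $D$ will be tolerated. For example, $\{()\}$ permits no work. The \emph{quota} $T_{k,t}$ permits at most $t$ steps of a single strand of kind $k$.

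For $A\subseteq A'$, a \emph{lift} of a nonempty word $w\in A^*$ to $A'$ is a word $w'$ over $A'$ that satisfies $w'|_A=w$ and ends with a letter of $A$. Let $h=(w,A,C)$ be a situation. Let $T_1,\dots,T_m$ be allowances on menus $D_1,\dots,D_m$ that are disjoint from one another and from $A\cup C$. Put $A'=A\cup D_1\cup\dots\cup D_m$ and
\[
Q(h;T_1,\dots,T_m):=\sum_{w'}Q(w',A',C),
\]
where the sum runs over the finitely many lifts of $w$ to $A'$ with $w'|_{D_l}\in T_l$ for every $l$. This is the revealed probability that situation $h$ occurs before any of the new batches exceeds its allowance.

\begin{assumption}[C: crowding]
For all situations $h,h'$, and all allowances $S,T$ on disjoint menus of strands that appear in neither situation,
\begin{equation}\label{eq:C}
Q(h;S,T)\,Q(h')+Q(h)\,Q(h';S,T)\ \ge\ Q(h;S)\,Q(h';T)+Q(h;T)\,Q(h';S).
\end{equation}
\end{assumption}

Consider two unrelated decision makers. Call it a success if the first reaches $h$, the second reaches $h'$, and neither batch exceeds its allowance on the way. Half the left side of \eqref{eq:C} is the probability of success when both batches go to one person, chosen by a coin toss. Half the right side is the probability when each person receives one batch at random. Pooling should be safer if urgency is one-dimensional, because a step that is urgent enough to hold off one batch will also tend to hold off the other.

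Crowding does not follow from postponement. Suppose that there are two kinds and that a fair coin determines the favored one. The decision maker picks a random strand, of the favored kind if possible, and stays with it forever. Let $h$ be the situation in which a strand of kind 2 blocks the first step of a strand of kind 1, and let $h'$ reverse the kinds. Let $S$ and $T$ permit no work on one new strand of kind 1 and kind 2, respectively. The left side of \eqref{eq:C} is $0$ and the right side is $1/16$.

The exact content of the axiom is a statement about demand for calendar time. Given the prices of all steps, let $W_A(\lambda)$ be the word formed by the steps of $A$ priced above $\lambda$, in order of priority. Put $W_A(\lambda)=\dagger$ if there are infinitely many such steps. The \emph{demand functions} of $\mu$ are
\[
y^\mu_{A,v}(\lambda):=\Pr{}^{\mu}\{W_A(\lambda)=v\},\qquad v\in A^*,\ \lambda\in[0,1].
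\]

\begin{proposition}[Crowding and common demand]\label{prop:demand}
Let $P=\int P^\mu\,\Pi(d\mu)$. Then $P$ satisfies C if and only if all price systems in the support of $\Pi$ have the same demand functions.
\end{proposition}

\section{Bandit Representation and Identification}\label{sec:main}

\begin{theorem}[Representation and identification]\label{thm:main}
Let $P$ be a calendar rule on the strands $K\times\N$, and let $\beta\in(0,1)$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $P$ satisfies P and C.
\item $P$ is generated by a rested bandit with discount factor $\beta$.
\item $P$ is generated by a local index rule.
\item $P=P^\mu$ for some price system $\mu$.
\end{enumerate}
The price system in (iv) is unique and depends continuously on $P$. The bandit in (ii) can be chosen so that its optimal calendar is almost surely unique in every menu.
\end{theorem}

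Two bandits therefore generate the same calendars if and only if their prevailing prices \eqref{eq:prices} have the same laws. Everything about these laws is identified, including the dependence between early and late prices. The discount factor is not identified. The set of rules satisfying the axioms is also closed, being a continuous image of the compact set $\M$. A rule outside the set is thus separated from it by finitely many probabilities $P_A[w]$, even though the axioms refer to infinite calendars.

Proposition~\ref{prop:demand} does not by itself give the theorem, because demand functions do not determine a price system. Take one kind and let $\xi(0)$ be uniform on $[\frac12,1]$. Consider the three systems
\[
\xi(t)=\xi(0)-\tfrac12,\qquad \xi(t)=1-\xi(0),\qquad \xi(t)=2\bigl|\xi(0)-\tfrac34\bigr|\qquad(t\ge1).
\]
In each, the decision maker tries every strand once and then settles on one. In the first system she settles on the strand she tried first, and in the second on the strand she tried last. Their demand functions agree, since a finite demand contains only first steps, in uniformly random order. An equal mixture of these two systems therefore satisfies both axioms. The independent representation promised by the theorem is neither component. It is the third system.

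The existence proof produces such a system in general. At a price $\lambda$, consider the strands that have demanded only finitely many steps. Describe the past of each by the ranks of its prices among all such strands. The law of this \emph{record} depends only on demand. Hence two systems with the same demand can be joined at $\lambda$: a strand follows the first above $\lambda$, and then continues as a strand of the second with the same record. Dividing $[0,1]$ into thin bands and drawing a system independently from $\Pi$ for each band gives one system whose behavior is close to that of the mixture. Compactness yields an exact representation.

Uniqueness requires converting records back into prices. The difficulty is that, as $\lambda$ falls, some strands begin to demand infinitely many steps and stop serving as benchmarks. We show that behavior reveals the ranks of strands at the moment they leave the pool of benchmarks. If one representation has more benchmarks than another above a given price, it must then lose them at least as fast. A gap between the two can therefore never open.

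\section{Extensions and Special Cases}\label{sec:ext}

\subsection{Bayesian learning}

The bandit in Lemma~\ref{lem:prices} has declining rewards. In models of experimentation, a strand instead has a fixed unknown quality, and expected rewards form a martingale. In a \emph{finite Bayesian bandit}, each strand has an unknown parameter from a finite set. Given the parameter, its rewards are i.i.d.\ with finite support in $[0,1]$. The decision maker's prior comes from a finitely valued private signal, after which she observes only realized rewards. Parameters and signals are independent across strands, with laws depending only on kind.

\begin{proposition}[Learning]\label{prop:learn}
Fix $\beta\in(0,1)$. A calendar rule is a limit of rules generated by finite Bayesian bandits with discount factor $\beta$ if and only if it satisfies P and C.
\end{proposition}

Consequently, any weak inequality between continuous functions of finitely many calendar probabilities that holds for these learning models holds for all rested bandits. Additional restrictions of this form must come from assumptions on priors or reward distributions.

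\subsection{Reinforcement and ambiguity}

Part (iii) of Theorem~\ref{thm:main} covers procedures that were not designed to be optimal. Suppose that a strand is chosen with probability proportional to a positive weight $\omega_i(t)$ determined by its own history, as in softmax reinforcement learning with independent strands. With independent unit exponential variables $\varepsilon_{i,s}$, this is the local index rule $\Lambda_i(t)=-\sum_{s\le t}\varepsilon_{i,s}/\omega_i(s)$, by the usual race of exponential clocks. Its calendars are therefore exactly those of an optimally operated bandit. The same holds for the nonlinear indices of \citet{CU}, applied to strands that in fact evolve independently.

Optimal behavior under a nonlinear aggregator is a different matter. Take $\beta=\frac12$ and evaluate continuation values recursively by their minimum. Strand 1 pays $0$ and then moves to one of two branches: a single payment of $32$ followed by zeros, or $19$ in every period. Strand 2 pays $10$ and then zeros. Strand 3 always pays $6$. The values of the possible first choices are
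\[
\begin{array}{c|ccc}
\text{menu}&\text{strand 1}&\text{strand 2}&\text{strand 3}\\\hline
\{1,2\}&\frac12\min\{37,38\}=18.5&10+\frac14\min\{32,38\}=18&\\[2pt]
\{1,2,3\}&\frac12\min\{40,38\}=19&10+\frac14\min\{38,38\}=19.5&15.75
\end{array}
\]
Adding strand 3 reverses the order of strands 1 and 2, so P fails and no index rule is optimal in both menus. In particular, the optimality assertion in Theorem~2 of \citet{CU} does not hold for max--min aggregators. This agrees with the known suboptimality of robust indices \citep{KL,CG}; see also \citet{CT}. For our purposes, the example shows that calendars alone can distinguish ambiguity aversion from every expected-reward bandit with independent arms.

\subsection{Restless strands}

\citet{CU} suggest extending their program to strands that change while unattended. In a \emph{finite restless bandit} \citep{Whittle}, each strand is a finite Markov chain whose transition at each date depends on whether it is advanced. Strands have independent initial states and transitions, with laws depending only on kind. The decision maker sees the states, and only the advanced strand pays a reward.

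\begin{proposition}[Restless bandits]\label{prop:restless}
Fix a calendar rule $P$, $\beta\in(0,1)$, $n\in\N$, and $\eta>0$. There is a finite restless bandit with discount factor $\beta$ such that, in every menu $A$ of at most $n$ strands and under every optimal policy, the law of the first $n$ choices is within $\eta$ in total variation of their law under $P_A$.
\end{proposition}

A theory of restless bandits that can be refuted from calendars must therefore restrict how unattended strands evolve.

\subsection{Finite tests}

On a fixed finite set of alternatives, static random utility is characterized by finitely many inequalities. Our axioms range over menus of unbounded size, and one might hope to reduce them to a finite list once the data are restricted. Let $\mathcal P(K)$ be the set of vectors $(P_A[w])_{|A|\le9,\,|w|\le9}$ generated by rested bandits, with one coordinate for each relabeling class. It is a compact subset of a Euclidean space.

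\begin{proposition}[No finite polynomial test]\label{prop:undec}
If $|K|=2$, the set $\mathcal P(K)$ is not a finite Boolean combination of polynomial inequalities. Moreover, no algorithm decides, given $K$ and a finite system of polynomial equations and inequalities with integer coefficients, whether the system has a solution in $\mathcal P(K)$.
\end{proposition}

\section{Conclusion}\label{sec:concl}

When strands can be replicated and only calendars are observed, postponement and crowding are the entire empirical content of the rested bandit with independent arms. Postponement gives a random ordering of all steps. Crowding allows that ordering to be generated by prices that are independent across strands. The law of these prices is pinned down by behavior, even though a calendar may never return to most of its strands. In this ordinal sense, the shadow price of calendar time is observable.

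Two questions lie beyond our results. For a fixed set of strands without replicas, Theorem~\ref{thm:priority} characterizes random priorities, but we have not characterized the independent ones. And if rewards are observed, optimality places restrictions on behavior that an arbitrary local index rule need not satisfy. Such data are the natural place to look for the cardinal scale of prices and for the discount factor.

\newpage
\appendix

\section{Proofs for the Random Priority Representation}

We begin with some topological facts. The nonincreasing sequences in $[0,1]$ form a compact metrizable space. Condition \eqref{eq:norm} says that a fixed mixture of marginals is Lebesgue measure, and is preserved under weak limits. Hence $\M$ is compact and metrizable. The events $\{c_A\in[w]\}$ and $\{W_A(\lambda)=v\}$ depend on finitely many prices. Their boundaries involve a tie between different strands or a price equal to $\lambda$, so they are null under every price system. Thus $P^\mu_A[w]$ and $y^\mu_{A,v}(\lambda)$ are continuous in $\mu$. The density bound makes the latter Lipschitz in $\lambda$, uniformly in $\mu$, and therefore jointly continuous. In particular, $\{P^\mu:\mu\in\M\}$ is closed.

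\begin{proof}[Proof of Lemma~\ref{lem:prices}]
Treat $(\Lambda_i(t),U_i)$ as the index, so that $Z_i(t)$ is its running minimum and different strands never tie. We claim that at each date the selected strand has the largest running minimum, and every other strand's index equals its running minimum. This holds initially. Suppose that it holds when $i$ is advanced. If the new index of $i$ exceeds all other indices, so does its new running minimum, and $i$ is selected again. Otherwise the new index is below that of another strand, and hence below the previous running minimum of $i$. All indices then equal their running minima. The claim follows in both cases.

Let $Z$ have the mixture distribution that defines $\Phi$. Independent copies of $Z$ almost surely differ. The moment $\E[\Phi(Z)^m]$ is the probability that a specified one of $m+1$ copies is the largest, which is $1/(m+1)$. So $\Phi(Z)$ is uniform, and \eqref{eq:norm} holds. Since $\Phi$ is nondecreasing and prices of different strands almost surely differ, $\xi$ orders steps as $Z$ does.

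Conversely, given $\mu$, put $r_t=\xi(t)$ and let $\G_t$ be generated by $\xi(0),\dots,\xi(t)$. Rewards are nonincreasing, so \eqref{eq:gittins} gives $\Lambda(t)=\xi(t)$. For almost every realization, the index calendar maximizes every partial sum of rewards. Any other calendar has a strictly smaller partial sum at its first deviation. Discounted reward is a combination of partial sums with positive weights, so the optimum is unique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priority}]
Necessity is \eqref{eq:QE}. For sufficiency, put $q_A(w):=Q(w,A,N\setminus A)\ge0$.

Let $A\subseteq A'\subseteq N$. The restriction to $A$ of a sequence over $A'$ begins with $w$ if and only if the sequence begins with a lift of $w$, and this lift is unique. Summing \eqref{eq:Q} over the lifts $w'$ of $w$ to $A'$ gives
\[
\sum_{w'}q_{A'}(w')=\sum_{A'\subseteq A''\subseteq N}(-1)^{|A''\setminus A'|}R(w,A,A''\setminus A).
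\]
When we sum over $A'$, all terms with $A''\ne A$ cancel. Hence
\begin{equation}\label{eq:mobius}
P_A[w]=q_A(w)+s_A(w),\qquad s_A(w):=\sum_{A\subsetneq A'\subseteq N}\ \sum_{w'}q_{A'}(w').
\end{equation}
Since $\sum_{j\in A}P_A[vj]=P_A[v]$, it follows that
\begin{equation}\label{eq:flow}
\sum_{j\in A}q_A(vj)=q_A(v)+s_A(v)-\sum_{j\in A}s_A(vj),
\end{equation}
where $q_A(v)+s_A(v)$ is read as $1$ if $v=()$. Both identities hold for any family of calendar distributions.

We now list the steps in a random order. Start at the state $(A,v)=(N,())$. At $(A,v)$, choose $j\in A$ with probability proportional to $q_A(vj)$, or uniformly if these numbers all vanish. List the next step of $j$ and move to $(A,vj)$. After infinitely many moves we have an infinite word $c$. Let $J$ be the set of letters occurring infinitely often in $c$; all their steps have been listed. If $J\ne A$, resume from $(A\setminus J,c|_{A\setminus J})$. After at most $|N|$ rounds, the list is a priority on $N$.

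Let $\hat P,\hat q,\hat s$ be the objects generated by this random priority. The strands blocking a step are those removed before it is listed. By \eqref{eq:QE}, $\hat q_A(vj)$ is therefore the probability of making the move from $(A,v)$ to $(A,vj)$. Each state is visited at most once, so this is the probability of visiting $(A,v)$ times the probability of choosing $j$ there.

We prove $\hat q=q$ by downward induction on $|A|$ and, for each $A$, upward induction on the length of words. The first induction hypothesis gives $\hat s_A=s_A$. The second, together with \eqref{eq:flow}, gives $\sum_j\hat q_A(vj)=\sum_jq_A(vj)$. The proportional choice rule then gives $\hat q_A(vj)=q_A(vj)$ for each $j$. Finally, \eqref{eq:mobius} gives $\hat P_A=P_A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
A mixture of price systems induces a random priority on every finite set, so it satisfies P.

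Conversely, take a random priority representing $P$ on $N=K\times\{1,\dots,n\}$. Give step $(i,t)$ the length $a_t/n$. These lengths sum to one. Assign to each step the open interval of its length whose upper endpoint is one minus the total length of the preceding steps. The intervals are disjoint, follow the priority from high to low, and cover $[0,1]$ up to a null set.

Define $\mu_k$ by picking a representative $i$ uniformly among the $n$ strands of kind $k$ and then drawing each $\xi(t)$ uniformly from the interval of $(i,t)$. This is a price system. It depends on the priority; let $\Pi_n$ be its law. The members of a menu $A$ pick distinct representatives with probability at least $1-|A|^2/n$. In that case their calendar has law $P_A$, by invariance. Thus
\[
\Bigl|\int P_A^\mu[w]\,\Pi_n(d\mu)-P_A[w]\Bigr|\le |A|^2/n.
\]
Any weak limit point of $(\Pi_n)$ has the required property.
\end{proof}

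\section{Proof of the Common-Demand Characterization}

For an allowance $T$ on $D$, put $x_T(\mu,\lambda):=\sum_{v\in T}y^\mu_{D,v}(\lambda)$. This function is continuous on $\M\times[0,1]$. It is nondecreasing in $\lambda$, because raising the price replaces a finite demand by a prefix. For quotas, $x_{T_{k,t}}(\mu,\lambda)=\mu_k\{\xi(t)\le\lambda\}$, so
\begin{equation}\label{eq:quota}
\sum_{k,t}a_t\,x_{T_{k,t}}(\mu,\lambda)=\lambda.
\end{equation}
For $h=(w,A,C)$, let $\xi_h$ be the price of $e(w)$. By \eqref{eq:QE}, the value of $Q(h;T_1,\dots,T_m)$ under $P^\mu$ is the probability that $E_h$ occurs and $W_{D_l}(\xi_h)\in T_l$ for all $l$. Independence gives
\begin{equation}\label{eq:product}
Q^\mu(h;T_1,\dots,T_m)=\E^\mu\Bigl[\1_{E_h}\prod_{l=1}^m x_{T_l}(\mu,\xi_h)\Bigr].
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:demand}]
Draw $\mu$ from $\Pi$ and then draw prices from $\mu$. Let $m_h$ be the subprobability law of $\theta=(\mu,\xi_h)$ on the event $E_h$. By \eqref{eq:product}, the left side of \eqref{eq:C} minus the right side equals
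\begin{equation}\label{eq:gap}
\iint g\,dm_h\,dm_{h'},\qquad g(\theta,\theta'):=\bigl(x_S(\theta)-x_S(\theta')\bigr)\bigl(x_T(\theta)-x_T(\theta')\bigr).
\end{equation}
If demand is common, $x_S$ and $x_T$ are nondecreasing functions of $\lambda$ alone. Then $g\ge0$ and C holds.

Conversely, assume C and fix $S,T$. All strands introduced below lie outside the menus of $S$ and $T$. Fix a strand $i$ of kind $k$, and let $m_{k,t}$ be the law of $(\mu,\xi_i(t))$. Consider
\[
f=x_S^{n_1}(1-x_S)^{n_2}x_T^{n_3}(1-x_T)^{n_4},\qquad n_1,\dots,n_4\in\Nzero.
\]
Take $n_1+n_2$ relabeled copies of $S$ and $n_3+n_4$ of $T$, on disjoint menus not containing $i$. Let $N$ consist of $i$ and these menus. Conditional on $(\mu,\xi_i(t))$, the function $f$ is the probability that specified copies stay within their allowances at price $\xi_i(t)$ and the others do not.

The events $E_h$ with $h=(w,A,N\setminus A)$ and $e(w)=(i,t)$ form a countable partition. On $E_h$, a copy on menu $D$ stays within its allowance exactly when $D\subseteq A$ and $w|_D$ belongs to the allowance. Hence $f\,m_{k,t}$ is a countable sum of measures $m_h$. By \eqref{eq:norm}, $m:=\sum_{k,t}a_tm_{k,t}$ is the product of $\Pi$ and Lebesgue measure. Summing \eqref{eq:gap} therefore gives
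\[
\iint g(\theta,\theta')f(\theta)f'(\theta')\,m(d\theta)\,m(d\theta')\ge0
\]
for any two functions $f,f'$ of the displayed form.

By Bernstein approximation, the inequality holds for all nonnegative continuous functions $f,f'$ of $(x_S,x_T)$. Suppose that $g$ were negative at a pair of points in $\operatorname{supp}m=\operatorname{supp}\Pi\times[0,1]$. Functions concentrated near the values of $(x_S,x_T)$ at these two points would make the integral negative. So $g\ge0$ on the support.

Now let $\mu,\mu'\in\operatorname{supp}\Pi$ and $\lambda>\lambda'$. By \eqref{eq:quota}, some quota $T$ has $x_T(\mu,\lambda)>x_T(\mu',\lambda')$. Its strand can be relabeled to avoid any given menu, so $x_S(\mu,\lambda)\ge x_S(\mu',\lambda')$ for every allowance $S$. Letting $\lambda'\uparrow\lambda$, exchanging $\mu$ and $\mu'$, and using continuity at zero gives $x_S(\mu,\cdot)=x_S(\mu',\cdot)$. Finally, $y_{D,()}=x_{\{()\}}$, and for nonempty $v$ we have $y_{D,v}=x_S-x_{S\setminus\{v\}}$, where $S$ is the set of prefixes of $v$.
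\end{proof}

\section{Proof of the Representation and Identification Theorem}

Let $F^\mu_{A,w}$ be the subprobability law of the price of $e(w)$ on the event $\{c_A\in[w]\}$. Its total mass is $P^\mu_A[w]$. If $e(w)=(i,t)$, its density is at most $1/a_t$.

Let $d(\lambda):=|\{t:\xi(t)>\lambda\}|$ be the number of steps a strand demands at price $\lambda$. For $n\in\N\cup\{\infty\}$, call the strand \emph{$n$-small at $\lambda$} if $d(\lambda)$ is finite and at most $n$. Define
\begin{equation}\label{eq:H}
H^n_\lambda(s):=\sum_{k,t}a_t\,\mu_k\{\xi(t)>s,\ \text{the strand is $n$-small at }\lambda\},\qquad s\in[\lambda,1].
\end{equation}
This function is continuous and nonincreasing in $s$. The \emph{record} of an $n$-small strand is the finite sequence $\bigl(H^n_\lambda(\xi(t))\bigr)_{t<d(\lambda)}$. Other strands have the record $\dagger$.

\begin{lemma}[Records]\label{lem:record}
Fix $n$ and $\lambda$.
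\begin{enumerate}[label=(\alph*)]
\item There is a Borel set, depending only on the function $H^n_\lambda$, on which that function is strictly decreasing and which almost surely contains all prices above $\lambda$ of an $n$-small strand.
\item For each kind, the law of the record is determined by the demand functions at $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $H^n_\lambda$ is the upper tail of an atomless measure on $(\lambda,1]$. This measure gives no mass to the countably many maximal nondegenerate intervals on which $H^n_\lambda$ is constant. Since every $a_t$ is positive, the complement of those intervals satisfies (a).

For (b), take a strand $i$, a finite $d\le n$, and $t_1,\dots,t_m<d$, with repetitions and $m=0$ allowed. By independence,
\begin{align*}
&\E\Bigl[\1\{d_i(\lambda)=d\}\prod_{l=1}^m H^n_\lambda(\xi_i(t_l))\Bigr]\\
&\quad=\sum_{(k_l,s_l)_{l\le m}}\Bigl(\prod_l a_{s_l}\Bigr)
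\Pr\bigl\{d_i(\lambda)=d;\ j_l\text{ is $n$-small at $\lambda$ and }\xi_{j_l}(s_l)>\xi_i(t_l)\text{ for all }l\bigr\},
\end{align*}
where $j_1,\dots,j_m$ are distinct new strands of kinds $k_1,\dots,k_m$. Each event on the right says that $W_{\{i,j_1,\dots,j_m\}}(\lambda)$ belongs to a fixed set of finite words. Demand thus determines all moments of the records of length $d$. Moments determine a finite measure on $[0,1]^d$, and the remaining probability belongs to $\dagger$.
\end{proof}

\begin{lemma}[Splicing]\label{lem:splice}
Let $\mu,\mu'\in\M$ have the same demand functions, and let $\lambda\in(0,1)$. There is $\nu\in\M$ with these demand functions such that every $F^\nu_{A,w}$ agrees with $F^\mu_{A,w}$ on $(\lambda,1]$ and with $F^{\mu'}_{A,w}$ on $[0,\lambda]$.
\end{lemma}

\begin{proof}
Use records with $n=\infty$. By Lemma~\ref{lem:record}(b), we can draw a record and then draw $\xi\sim\mu_k$ and $\xi'\sim\mu'_k$ conditionally on having that record in their respective systems. The two sequences have the same steps priced above $\lambda$; if the record is $\dagger$, these are all the steps. Set
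\[
\xi''(t):=\begin{cases}\xi(t)&\text{if }\xi(t)>\lambda,\\ \xi'(t)&\text{otherwise.}\end{cases}
\]
This sequence is nonincreasing. Let $\nu_k$ be its law. The law of $\xi''(t)$ agrees with that of $\xi(t)$ above $\lambda$ and with that of $\xi'(t)$ elsewhere. So $\nu$ satisfies \eqref{eq:norm}.

Draw such triples independently for the strands of $A$. Demand at prices of at least $\lambda$, and the restriction of $F_{A,w}$ to $(\lambda,1]$, depend only on the prices above $\lambda$. They are therefore the same for $\nu$ and $\mu$.

A finite demand at a price of at most $\lambda$ requires $d_i(\lambda)<\infty$ for all $i\in A$. So does reaching a step priced at most $\lambda$. On this event, Lemma~\ref{lem:record}(a) shows that in both $\mu$ and $\mu'$ the steps above $\lambda$ are almost surely ordered by their record entries. They are thus ordered identically by $\xi$, $\xi'$, and $\xi''$. All remaining steps have the same prices under $\xi'$ and $\xi''$. Hence demand at prices of at most $\lambda$, and the restriction of $F_{A,w}$ to $[0,\lambda]$, are the same for $\nu$ and $\mu'$.
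\end{proof}

\begin{lemma}[Ranks at exit]\label{lem:exit}
Fix a kind and integers $0\le t<n$. The rule $P^\mu$ determines the joint law of $\zeta:=\xi(n)$ and $\rho:=H^n_\zeta(\xi(t))$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:product} with $h=(w,A,\varnothing)$ and $m$ quotas on distinct new strands, and sum using \eqref{eq:quota}. This expresses $\int\lambda^m\,F^\mu_{A,w}(d\lambda)$ in terms of $P^\mu$. So $P^\mu$ determines every $F^\mu_{A,w}$.

For a strand $i$ of the given kind, a Borel set $J$, and $m\ge0$, independence gives
\begin{align*}
&\E\bigl[\1\{\zeta\in J\}\rho^m\bigr]\\
&\quad=\sum_{(k_l,s_l)_{l\le m}}\Bigl(\prod_l a_{s_l}\Bigr)
\Pr\bigl\{\xi_i(n)\in J;\ \xi_{j_l}(n)<\xi_i(n)\text{ and }\xi_{j_l}(s_l)>\xi_i(t)\text{ for all }l\bigr\},
\end{align*}
where $s_l<n$ and the $j_l$ are distinct new strands of kinds $k_l$. In the menu $A=\{i,j_1,\dots,j_m\}$, the price comparisons say that the calendar reaches $(i,n)$ along one of a fixed finite set of words. Each probability is therefore a finite sum of terms $F^\mu_{A,w}(J)$. Since $\rho\in[0,1]$, these expectations determine the joint law.
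\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:prices} gives the equivalence of (ii), (iii), and (iv), and the last assertion of the theorem. Corollary~\ref{cor:mix} and Proposition~\ref{prop:demand}, with $\Pi$ a point mass, show that (iv) implies (i). It remains to prove existence, uniqueness, and continuity.

\medskip\noindent\emph{Existence.} Assume (i). Then $P=\int P^\mu\,\Pi(d\mu)$, and all systems in the support of $\Pi$ have the same demand. Fix $n$, let $J_l=((l-1)/n,l/n]$, and draw $\mu^1,\dots,\mu^n$ independently from $\Pi$. Splicing preserves demand, so Lemma~\ref{lem:splice} can be applied repeatedly. For almost every draw it gives a price system $\nu$ with
\[
P^\nu_A[w]=\sum_{l=1}^nF^{\mu^l}_{A,w}(J_l)\qquad\text{for all }A\text{ and nonempty }w.
\]
The right side has mean $P_A[w]$. If $e(w)=(i,t)$, its terms are independent and lie in $[0,1/(na_t)]$, so its variance is at most $1/(na_t^2)$. By Chebyshev's inequality, for $n$ large some draw matches any given finite list of probabilities $P_A[w]$ to any given accuracy. Thus $P$ is in the closure of $\{P^\nu:\nu\in\M\}$. That set is closed, which proves (iv).

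\medskip\noindent\emph{Uniqueness.} Suppose that $P^\mu=P^{\mu'}$. This rule satisfies C and is an equal mixture of $P^\mu$ and $P^{\mu'}$. By Proposition~\ref{prop:demand}, the two systems have the same demand. We first show that they have the same functions \eqref{eq:H} for every finite $n$.

Fix $n$ and $s\in[0,1]$. For $\lambda\le s$, put
\[
\phi(\lambda):=H^n_\lambda(s)=\sum_k\sum_{t<n}a_t\,\mu_k\{\xi(t)>s,\ \xi(n)\le\lambda\},
\]
and let $\psi$ be the corresponding function for $\mu'$. Both functions are continuous. They agree at $s$, because $\phi(s)=\sum_k\sum_{t<n}a_t\mu_k\{t<d(s)\le n\}$ is determined by demand.

Let $M$ be the sum, over $k$ and $t<n$, of $a_t$ times the law of $(\zeta,\rho)$ in Lemma~\ref{lem:exit}. This measure is the same for both systems. Since $H^n_\zeta$ is nonincreasing, on the event $\zeta\le s$ we have
\[
\rho<\phi(\zeta)\ \Longrightarrow\ \xi(t)>s\ \Longrightarrow\ \rho\le\phi(\zeta)
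\]
under $\mu$, and the same implications with $\psi$ under $\mu'$.

Suppose that $\phi(\lambda)>\psi(\lambda)$ for some $\lambda<s$. Let $\lambda_0\le s$ be the first point above $\lambda$ at which the functions agree. Then $\phi>\psi$ on $[\lambda,\lambda_0)$. Because $\zeta$ has no atoms,
\begin{align*}
\phi(\lambda_0)-\phi(\lambda)
&=\sum_k\sum_{t<n}a_t\,\mu_k\{\lambda<\zeta<\lambda_0,\ \xi(t)>s\}\\
&\ge M\{\lambda<\zeta<\lambda_0,\ \rho<\phi(\zeta)\}\\
&\ge M\{\lambda<\zeta<\lambda_0,\ \rho\le\psi(\zeta)\}\\
&\ge\psi(\lambda_0)-\psi(\lambda).
\end{align*}
This gives $\phi(\lambda)\le\psi(\lambda)$, a contradiction. By symmetry, $\phi=\psi$.

The systems therefore share the functions $H^n_\lambda$. By Lemma~\ref{lem:record}(b), they share the laws of records. By Lemma~\ref{lem:record}(a), records can be converted back to prices by the same map in both. Hence, for every kind and every $\lambda$, they give the same subprobability law to $(\xi(0),\dots,\xi(n-1))$ on $\{d(\lambda)=n\}$.

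Demand determines the law of $\xi(0)$. For $n\ge1$ and $s_0,\dots,s_n\in[0,1]$,
\begin{align*}
\mu_k\{\xi(t)>s_t\text{ for all }t\le n\}
={}&\mu_k\{\xi(t)>\max(s_t,s_n)\text{ for all }t<n\}\\
&-\mu_k\{\xi(t)>s_t\text{ for all }t<n,\ d(s_n)=n\}.
\end{align*}
Induction on $n$ shows that $\mu_k$ and $\mu'_k$ have the same finite-dimensional distributions. So $\mu=\mu'$.

\medskip\noindent\emph{Continuity.} The map $\mu\mapsto P^\mu$ is a continuous injection from a compact space into a Hausdorff space. Its inverse is therefore continuous on its image.
\end{proof}

\section{Proofs for Extensions and Special Cases}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Necessity follows from Theorem~\ref{thm:main} and closedness. For sufficiency, let $P=P^\mu$, and fix $n$ and $\eta>0$. For each kind we construct a Bayesian strand, coupled with $\xi\sim\mu_k$, such that
\begin{equation}\label{eq:approx}
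\Pr\{|\Lambda(t)-\xi(t)|\le\eta\text{ for all }t\le n\}\ge1-\eta.
\end{equation}
Prices of different strands almost surely differ, so the law of the first $n$ choices in each menu then converges to its law under $P$ as $\eta\to0$. A common increasing affine map puts all rewards in $[0,1]$ without changing choices.

\medskip\noindent\emph{Step 1: a signal structure with the right indices.} Round $\xi(0),\dots,\xi(n)$ down to a finite grid of mesh at most $\eta/2$, obtaining $z_0\ge\dots\ge z_n$. Write $\E_t$ for expectation given $z_0,\dots,z_t$. Choose $p\in(0,1)$ with $(1-p)^n\ge1-\eta/2$, and put $b=\beta(1-p)$. Define $m_n=g_n=z_n$ and, for $t<n$,
\[
m_t=(1-b)z_t+b\,\E_tm_{t+1},\qquad p\,g_t=m_t-(1-p)\E_tm_{t+1}.
\]
Backward induction gives $m_t\le z_t$. Since $1-p-b>0$, it follows that
\[
p\,g_t=(1-b)z_t-(1-p-b)\E_tm_{t+1}\ge p\,z_t.
\]

Let $\kappa$ be independent of $\xi$, with $\Pr\{\kappa=t\}=p(1-p)^t$ for $t<n$ and the remaining mass at $n$. The strand's unknown mean reward is $g:=g_\kappa$. After $t\le n$ advances the decision maker receives the signal $\sigma_t$, equal to $z_t$ if $t\le\kappa$ and to a special symbol otherwise. The signals $\sigma_0,\dots,\sigma_n$ determine $g$.

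At local time $t\le\kappa$ the posterior mean is $m_t$. We claim that the index is $z_t$. This is clear at $t=n$. At $t<n$, charge $z_t$ for each advance. After one advance, with probability $p$ the mean is revealed to be $g_t\ge z_t$, and it is optimal to continue forever. Otherwise the index is $z_{t+1}\le z_t$ by induction, and it is optimal to stop. The best net value of advancing is thus
\[
m_t-z_t+\frac{\beta p}{1-\beta}(g_t-z_t)=\frac{m_t-b\,\E_tm_{t+1}-(1-b)z_t}{1-\beta}=0,
\]
which proves the claim.

\medskip\noindent\emph{Step 2: transmitting the signals through i.i.d.\ rewards.} Encode signal values in a large finite field $\mathbb F$. For $1\le t\le n$, independently draw a uniform polynomial $f_t$ of degree less than $t$ subject to $f_t(0)=\sigma_t$. The parameter is $(\sigma_0,f_1,\dots,f_n)$, and the private initial signal is $\sigma_0$.

On each advance, draw $u$ uniformly from $\mathbb F\setminus\{0\}$ and form $Y=(u,f_1(u),\dots,f_n(u))$. Let $\iota$ be an injection of the possible values of $Y$ into $[0,1]$. Let $\bar g$ bound $|g|$, and take $L>\bar g$. The reward is $\pm(L+\iota(Y))$, with the positive sign having conditional probability $\frac12\bigl(1+g/(L+\iota(Y))\bigr)$. Given the parameter, rewards are i.i.d., have finite support, and have mean $g$. Observing a reward amounts to observing $Y$ and the sign.

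By iterated expectations, $r_s$ may be replaced by $g$ in \eqref{eq:gittins}. Restricting stopping times to at most $\ell$ further advances changes the index by at most $2\bar g\beta^\ell/(1-\beta)$. The restricted index depends only on the conditional joint law of $g$ and the next $\ell$ observations. It is Lipschitz in that law for total variation, with a constant depending only on $\bar g$ and $\beta$, since the expected discounted duration is at least one.

Compare our strand with an ideal one in which the first $n+\ell$ points $u$ are drawn without replacement and the signs are independent fair coins. The values of $f_t$ at $t-1$ distinct nonzero points are uniform and independent of the signals. Given these, its value at one more point is equivalent to $\sigma_t$. The ideal strand therefore supplies the information of Step~1 together with independent noise. Its restricted indices are those of Step~1.

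Take a history of length at most $n$ with distinct points. The probability that a point repeats during the next $\ell$ advances is at most $(n+\ell)^2/(|\mathbb F|-1)$. Each sign changes the likelihood, relative to a fair coin, by a factor in $[1-\bar g/L,1+\bar g/L]$. So the conditional laws for the actual and ideal strands become close in total variation as $|\mathbb F|,L\to\infty$, uniformly over such histories.

Choose $\ell$ large, and then $|\mathbb F|$ and $L$ large. If $\kappa=n$ and the first $n$ points are distinct, every index up to local time $n$ is within $\eta/2$ of the corresponding $z_t$. This event has probability at least $1-\eta$, which proves \eqref{eq:approx}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:restless}]
A strand of kind $k$ initially draws a type uniformly from $\{k\}\times\{1,\dots,L\}$. For each nonempty set $B$ of at most $n$ types, independently draw a word $f(B)\in B^n$ from the law of the first $n$ choices under $P_B$.

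Fix $A$ with $|A|\le n$ and $w\in A^n$. Consider the fraction of injective kind-preserving assignments $\varphi$ of types to $A$ for which $f(\varphi A)=\varphi w$. Its mean is $P_A[w]$. Its variance tends to zero as $L\to\infty$, since each indicator is independent of all but at most $n!$ of the indicators. There are finitely many pairs $(A,w)$ up to relabeling, and the probability of repeated types tends to zero. For $L$ large we can thus fix $f$ so that any policy which follows $f$ when types are distinct has the required accuracy.

Extend the words $f(B)$ to words $c^B\in B^*$ of a common length $\ell$, with two properties. First, every member of $B$ occurs in $c^B$. Second, whenever $B\ne B'$, $i\in B$, and $j\in B'$, there is a date at which $c^B$ has $i$ and $c^{B'}$ has $j$. Each requirement can be met by appending one date.

A strand's state records its type and the dates, among the first $\ell$, at which it is advanced. A strand of type $i$ \emph{qualifies} if these are exactly the dates of $i$ in $c^B$ for some $B\ni i$. A qualified strand pays $1$ the first time it is advanced after these $\ell$ dates. All other rewards are zero. This is a finite restless bandit.

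Suppose that the types in a menu are distinct and form the set $B_0$. Following $c^{B_0}$ qualifies every strand, so an optimal policy must qualify every strand. Different strands are advanced at different dates. By the second property, they must all qualify through the same set $B\supseteq B_0$. Every date is used by some strand, so the first property gives $B=B_0$. Hence every optimal calendar begins with $f(B_0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:undec}]
Impose the equations $P_{\{i,j\}}[ii]=0$ for all distinct $i,j$. In a price system, they say that almost surely every first step precedes the second step of every other strand. Each calendar then begins with a ranking of its menu by first prices.

Distinguish a kind $0$. For a strand $i$, put $u_i:=\mu_0\{\xi(0)>\xi_i(0)\}$, where $\xi_i(0)$ is held fixed. If $j$ has kind $0$, then $u_j$ is uniform, and almost surely another strand $i$ precedes $j$ exactly when $u_i<u_j$. For a kind $k\ne0$, let $G_k$ be the distribution function of $u_i$ and put $v_k(t):=G_k(t)-t$. On $L^2[0,1]$, define
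\[
(\Gamma v)(t):=\int_0^1\min(s,t)\bigl(1-\max(s,t)\bigr)v(s)\,ds,
\]
and let
\[
X_k:=\langle v_k,v_k\rangle,\qquad Y_k:=\langle v_k,\Gamma v_k\rangle,\qquad V_k:=\langle\Gamma v_k,\Gamma v_k\rangle.
\]

These are explicit integer combinations of ranking probabilities for at most nine strands. Indeed, each integration variable is the position of a strand of kind $0$. Each factor $G_k(t)$ or $t$ is the probability that one new strand precedes that position. Each kernel is the probability that one new strand of kind $0$ precedes two given positions and another follows both. The largest expression, $V_k$, uses $3+2+4=9$ strands.

The operator $\Gamma$ is the inverse of $-d^2/dt^2$ with zero boundary values. Its eigenvalues are $(\pi n)^{-2}$ for $n\ge1$, with eigenfunctions $\sin(\pi nt)$. By the equality case of the Cauchy--Schwarz inequality, the conditions
\begin{equation}\label{eq:eigen}
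X_k>0,\qquad X_kV_k=Y_k^2
\end{equation}
make $v_k$ an eigenfunction. They thus force $X_k/Y_k=\pi^2n_k^2$ for a positive integer $n_k$.

Every choice of the integers $n_k$ occurs. Let $u$ be uniform for kind $0$ and have distribution function $t+\sin(\pi n_kt)/(\pi n_k)$ for kind $k$. Let a strand pay the known reward $2-u$ on its first advance and zero afterward.

Suppose that $|K|=2$ and that $\mathcal P(K)$ were a finite Boolean combination of polynomial inequalities. By the Tarski--Seidenberg theorem, the values of $X_k/Y_k$ attained under our conditions would form a finite union of points and intervals. But they form the infinite discrete set $\{\pi^2n^2:n\ge1\}$.

For undecidability, impose \eqref{eq:eigen} for all $k\ne0$ and add $X_1<10Y_1$. Then $n_1=1$, and the ratios $X_kY_1/(X_1Y_k)$ for $k\ge2$ range independently over the positive squares. Every integer $z$ can be written as $n^2+l^2-(l+1)^2$ with $n,l\ge1$: choose $n$ so that $n^2-z=2l+1\ge3$. Given a Diophantine equation, replace each unknown by a signed sum of three such ratios and clear the positive denominators. The resulting system has a solution in $\mathcal P(K)$ if and only if the equation has an integer solution. No algorithm decides the latter question \citep{Mat}.
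\end{proof}

\end{document}
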